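# Minimax Rates for Cooperative Contextual Bandits with an Unknown Rank-One Network Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cooperative contextual bandit, agents on a network pool observations to solve related problems, and a network kernel describes how the problems are related. We determine the cost of not knowing this kernel when it has rank one, so that $V$ agents share one $d$-dimensional linear reward function up to unknown signed scales. For arbitrary, adaptively chosen decision sets and every horizon $T$ beyond a polynomial threshold, the minimax per-agent regret is
$$\sqrt T\left(1+d^{2/3}V^{-1/6}+dV^{-1/2}\right)$$
up to logarithmic factors. For $d\ll V\ll d^4$, this improves both the best known upper bound and the best known lower bound by polynomial factors. It disproves, at rank one, the conjecture of Hu et al. (2021) that their upper bound is tight. Cooperation can remove the dimension from the regret, and about $d^4$ agents are necessary and sufficient for this. The upper bound is attained by a decentralized algorithm with delayed messages. The lower bound holds even for a centralized learner.

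## 1. Introduction

A cooperative contextual bandit is played by $V$ agents on a communication graph $\mathcal G$. In each of $T$ rounds, agent $v$ receives a decision set $\mathcal D_{v,t}$, chooses an action $x_{v,t}$, and observes a noisy value of $f_v(x_{v,t})$. Performance is measured by the per-agent regret
$$\widehat{\mathcal R}(T)=\frac1V\sum_{v}\sum_{t=1}^T\Big(\max_{x\in\mathcal D_{v,t}}f_v(x)-f_v(x_{v,t})\Big).$$

Dubey and Pentland (2020) relate the functions $f_v$ through a *network kernel* $K_z$, and call the rank $\Upsilon_z$ of its Gram matrix the *heterogeneity*. For linear rewards in dimension $d$, when messages reach every agent, their regret bound is $\widetilde O(\Upsilon_z d\sqrt{T/V})$. This guarantee requires $K_z$ to be known. For unknown $K_z$ they propose an estimate based on the agents' context distributions, and leave sharper regret bounds open. When the decision sets are arbitrary, these distributions need not exist, and similarity has to be learned from the rewards.

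The cost of doing so is not known even for $\Upsilon_z=1$. In that case $f_v=z_vg$ for a common function $g$ and scalars $z_v$. An agent's observations bear on every other agent's problem, but nobody knows their weight or their sign. The best bounds for arbitrary decision sets are due to Hu et al. (2021). They differ by a factor $\sqrt d$ in large groups, and those authors conjecture that the upper bound is tight. At rank one, this would mean that no number of agents brings the regret below $\sqrt{dT}$.

**Contributions.** We determine the minimax regret at rank one and find that neither bound is tight. The table omits logarithmic factors and assumes that messages reach every agent.

| Setting | Per-agent regret divided by $\sqrt T$ |
|---|---|
| Known $K_z$ (Dubey and Pentland, 2020) | at most $d/\sqrt V$ |
| Unknown $K_z$ (Hu et al., 2021) | at most $\sqrt d+d/\sqrt V$ |
| Unknown $K_z$ (Hu et al., 2021) | at least $1+d/\sqrt V$ |
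| Unknown $K_z$ (this paper) | exactly $1+d^{2/3}V^{-1/6}+d/\sqrt V$ |

For example, with $V=d^2$ agents the earlier bounds are $1$ and $d^{1/2}$, and the answer is $d^{1/3}$.

The upper bound (Theorem 1) is attained by an algorithm that we call Coop-OrthoIGW. Standard regression predicts the agents' rewards with total squared error $\widetilde O(V+d)$, paying once for each unknown scale. We show that the rewards can be predicted *up to scale and shift* with total squared error $\widetilde O(Vh+d/h^2)$, for a tunable parameter $h$. This is sublinear in $V$, and only this smaller error is multiplied by the dimension in the regret.

The lower bound (Theorem 2) has no logarithmic loss. Its adversary makes a small fraction of the agents drop out. The dropouts reveal nothing about the shared function, yet they erase most of the evidence about the signs of the agents who remain.

Our results concern statistical cost. The algorithm takes time exponential in $d$, and we have not optimized the threshold on $T$.

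## 2. Preliminaries

**Notation.** We write $\|x\|_A=\sqrt{x^\top Ax}$. For a distribution $\mu$ and a function $f$, we write $\|f\|_\mu^2=\mathbb E_\mu f^2$. The graph $\mathcal G_\gamma$ joins agents at distance at most $\gamma$ in $\mathcal G$, and $\bar\chi(\mathcal G_\gamma)$ is its clique cover number. The letters $c,C$ denote positive absolute constants.

**Problem Setup.** Each $\mathcal D_{v,t}$ is a nonempty compact subset of the unit ball of $\mathbb R^d$, and
$$y_{v,t}=\langle\theta_v,x_{v,t}\rangle+\varepsilon_{v,t}.$$
Given the past and the current actions, the noise variables are centered, 1-sub-Gaussian and independent across agents. The decision sets are chosen by an adversary who knows the parameters and everything that happened before round $t$. Section 4 treats nonlinear kernels.

**Network Contexts.** A rank-one Gram matrix with diagonal at most one has entries $z_vz_{v'}$, where $|z_v|\le1$. With a linear action kernel and RKHS norm at most one, the product-kernel model becomes
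$$\theta_v=z_vb^*,\qquad \|b^*\|\le1,\qquad |z_v|\le 1. \tag{1}$$
Neither $b^*$ nor any $z_v$ is known. This is also the model of Hu et al. (2021) with a one-dimensional representation.

**Local Communication.** Messages are forwarded one hop per round, for $\gamma\ge1$ hops. At the start of round $t$, an agent therefore holds all messages sent before round $t-\gamma$ by agents within distance $\gamma$. Our messages contain $O(d^2)$ numbers.

## 3. Cooperative Bandits with an Unknown Network Kernel

Following Dubey and Pentland (2020), we partition $\mathcal G_\gamma$ into cliques and let each clique use only its own observations. We describe the algorithm for a single clique of $V$ agents. For a sufficiently large absolute constant $c_0$, set
$$\Lambda=c_0\log(2dVT),\qquad h=\tfrac18\min\big\{1,\max\{(d/V)^{1/3},1/d\}\big\},$$
$$\beta=\Lambda(\sqrt d+2/h),\qquad \tau=\frac1{80\gamma V},\qquad \delta=\frac\tau\beta,$$
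$$\Gamma=V+d^{4/3}V^{2/3}+d^2,\qquad \epsilon=\sqrt{\frac{\Lambda^3\Gamma}{VT}},\qquad \eta_1=\frac{h^2}2,\qquad\eta_2=\frac1{300}.$$
Let $\mathcal B$ be a $(VT)^{-2}$-net of the unit ball with $\log|\mathcal B|\le d\Lambda$. Its elements are the *candidates* for $b^*$.

Agents replace each decision set by a finite $1/T$-net of it. They clip each reward to $[-\sqrt\Lambda,\sqrt\Lambda]$ and divide it by $\sqrt\Lambda$. In the algorithm, $y$ denotes this rescaled reward.

### 3.1 Acting on a Direction

The decision rule takes a finite set $\mathcal D$ with at least two points, a *direction* $\hat\theta^{(1)}$, and a *forecast* $\hat\theta^{(2)}$. The direction ranks the actions. The forecast decides which end of the ranking is better, and by how much.

If $\langle\hat\theta^{(1)},\cdot\rangle$ is constant on $\mathcal D$, the rule uses in its place any linear function that is not. Let $x^+$ and $x^-$ be a maximizer and a minimizer of this function on $\mathcal D$. Exchange their names if necessary so that $\hat a=\langle\hat\theta^{(2)},x^+-x^-\rangle\ge0$. Define
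$$\phi(x)=\frac{\langle\hat\theta^{(1)},x^+-x\rangle}{\langle\hat\theta^{(1)},x^+-x^-\rangle}\in[0,1],\qquad p=\frac{\epsilon}{\epsilon+\hat a},\qquad \omega(x)=\frac p{p+\phi(x)}.$$
Let $\nu$ be a G-optimal design for the vectors $\sqrt{\omega(x)}\,(1,x)$, $x\in\mathcal D$. The action distribution $\mu$ puts mass $\omega(x)\nu(x)/4$ on each $x$, additional mass $p/4$ on $x^-$, and all remaining mass on $x^+$.

For a function $f$ on $\mathcal D$, let
$$\Pi f=f-\mathbb E_\mu f-\frac{\operatorname{Cov}_\mu(f,\phi)}{\operatorname{Var}_\mu\phi}\,(\phi-\mathbb E_\mu\phi)$$
be its residual after regression on $1$ and $\phi$. Define $q(x)\in\mathbb R^d$ by $\langle\theta,q(\cdot)\rangle=\Pi\langle\theta,\cdot\rangle$ for all $\theta$, and put $Q=\mathbb E_\mu[qq^\top]$. Thus $\theta^\top Q\theta$ measures the error of the direction after the best rescaling and shift.

**Lemma 1 (One-Round Regret).** *For all $x\in\mathcal D$ and $\theta\in\mathbb R^d$,*
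$$\langle\hat\theta^{(1)},q(x)\rangle=0,\qquad |\langle\theta,q(x)\rangle|\le10\max_{x'\in\mathcal D}|\langle\theta,x'\rangle|, \tag{2}$$
$$\langle\theta,x\rangle-\mathbb E_{x'\sim\mu}\langle\theta,x'\rangle\le2\epsilon+\frac{50}\epsilon\Big(d\,\theta^\top Q\theta+\big\|\langle\theta-\hat\theta^{(2)},\cdot\rangle\big\|_\mu^2\Big). \tag{3}$$

### 3.2 Learning the Direction

**Estimating Scales with a Short Memory.** Fix an agent and omit its index. Write $q_t=q(x_t)$ and $Q_t$ for the quantities of round $t$. From its own data the agent forms the ridge estimates
$$A_t=I+\sum_{s<t}x_sx_s^\top,\qquad \tilde\theta_t=A_t^{-1}\sum_{s<t}x_sy_s,$$
$$N_t(b)=1+\sum_{s<t}\langle b,x_s\rangle^2,\qquad \bar z_t(b)=\frac1{N_t(b)}\sum_{s<t}\langle b,x_s\rangle y_s\qquad(b\in\mathcal B).$$

An adversary can keep an agent active precisely while $\bar z_t(b^*)$ has the wrong sign. We therefore use a second estimate, which is noisier but forgets its errors quickly. For each $b$, let $U_1=0$ and
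$$n_t=b^\top Q_tb,\qquad W_t=h^2N_t+h\sum_{s<t}n_s,\qquad U_{t+1}=\Big(1-\frac{n_t}{W_t}\Big)U_t+\langle b,q_t\rangle y_t. \tag{4}$$
Call $b$ *settled* at round $t$ if $N_s(b)\bar z_s(b)^2\ge9\Lambda$ for some $s\le t$. Set $\hat z_t(b)=\bar z_t(b)$ if $b$ is settled, and $\hat z_t(b)=U_t(b)/W_t(b)$ otherwise.

**Aggregating Candidates under Delay.** Let $[\theta]_t=\theta$ if $\|\theta-\tilde\theta_t\|_{A_t}\le\beta$, and $[\theta]_t=\tilde\theta_t$ otherwise. Each candidate offers the agent two vectors,
$$\psi_t^{(1)}(b)=[\hat z_t(b)b]_t,\qquad\psi_t^{(2)}(b)=[\bar z_t(b)b]_t.$$
The clique shares two weight vectors $w^{(1)}_t,w^{(2)}_t$ on $\mathcal B$, both equal to the uniform distribution for $t\le1$. Agent $v$ uses
$$\hat\theta^{(i)}_{v,t}=\sum_bw^{(i)}_{t-\gamma}(b)\,\psi^{(i)}_{v,t}(b),\qquad i=1,2. \tag{5}$$
The candidates receive the scores
$$g^{(1)}_{v,t}(b)=\big\langle\psi^{(1)}_{v,t}(b),q_{v,t}\big\rangle\, y_{v,t},$$
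$$g^{(2)}_{v,t}(b)=\big\langle\psi^{(2)}_{v,t}(b)-\hat\theta^{(2)}_{v,t},x_{v,t}\big\rangle\big(y_{v,t}-\langle\hat\theta^{(2)}_{v,t},x_{v,t}\rangle\big),$$
and the weights follow
$$w^{(i)}_{t+1}(b)=w^{(i)}_t(b)+\eta_i\,w^{(i)}_{t-\gamma}(b)\sum_vg^{(i)}_{v,t}(b). \tag{6}$$
By (2) and (5), each score averages to zero under the delayed weights. Hence the weights always sum to one.

> **Algorithm 1: Coop-OrthoIGW** (agent $v$, round $t$)
>
> 1. Compute $w^{(1)}_{t-\gamma}$ and $w^{(2)}_{t-\gamma}$ from the clique's messages, and form (5).
> 2. If $|\mathcal D_{v,t}|=1$ or $\max_{x\in\mathcal D_{v,t}}\|x\|_{A_{v,t}^{-1}}>\delta$, the round is *forced*. Play a maximizer of this norm, and set $q_{v,t}$, $Q_{v,t}$ and all of the agent's scores to zero.
> 3. Otherwise the round is *regular*. Construct $\mu$ as in Section 3.1, play $x_{v,t}\sim\mu$, and record $q_{v,t}$ and $Q_{v,t}$.
> 4. Observe the reward. Send $(t,v,x_{v,t},y_{v,t},q_{v,t},Q_{v,t})$ and the type of the round, and forward unexpired messages.

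These messages determine all scores, so every member of the clique computes the same weights.

**Theorem 1 (Regret under Delayed Communication).** *Partition $\mathcal G_\gamma$ into $k$ cliques of size at most $V_{\max}$, and run Algorithm 1 in each. Let $\ell=\log(2dVT)$, where $V$ is the total number of agents. Under (1), against every adversary,*
$$\mathbb E\widehat{\mathcal R}(T)\le C\ell^2\sqrt T\left(1+d^{2/3}\Big(\frac kV\Big)^{1/6}+d\Big(\frac kV\Big)^{1/2}\right)+C\ell^4\gamma^2d^3V_{\max}^2.$$

One may take $k=\bar\chi(\mathcal G_\gamma)$. For a given partition, the delay affects only the additive term.

### 3.3 Limits of Cooperation

**Theorem 2 (Lower Bound).** *Let $d,V\ge1$ and $T\ge d^2$. For every algorithm, even one that sees all decision sets and observations without delay, there are an instance of (1) and an adversary such that*
$$\mathbb E\widehat{\mathcal R}(T)\ge c\sqrt T\left(1+d^{2/3}V^{-1/6}+dV^{-1/2}\right).$$
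*The instance has $z_v\in\{-1,1\}$ and rewards in $[-1,1]$.*

**Corollary 1 (Minimax Regret).** *If $\gamma$ is at least the diameter of $\mathcal G$ and $T\ge\gamma^4d^6\min\{V,d^4\}^4$, then the minimax per-agent regret is*
$$\widetilde\Theta\Big(\sqrt T\big(1+d^{2/3}V^{-1/6}+dV^{-1/2}\big)\Big).$$

*Proof.* Apply Theorem 1 with one clique if $V\le d^4$, and with cliques of size between $d^4$ and $2d^4$ otherwise. The additive term is $\widetilde O(\sqrt T)$. Theorem 2 gives the lower bound. ∎

**Remark 1 (Origin of the Exponent).** Informally, suppose that each agent collects $h\ll1$ nats of information about its own sign. Dropout can hold its posterior mean at order $h$, so the agent contributes only about $h^2\cdot h$ nats about $b^*$. The direction stays hidden until $Vh^3\approx d$, and each agent meanwhile pays $\sqrt{dhT}$. The algorithm meets the same balance in the bound $Vh+d/h^2$.

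## 4. Extensions

***Nonlinear Kernels.*** Let $K_x$ be a kernel with $K_x(x,x)\le1$ and RKHS $\mathcal H$. Suppose that $f_v=z_vg$, where $\|g\|_{\mathcal H}\le1$ and $|z_v|\le 1$.

**Corollary 2.** *Let $P$ be an orthogonal projection of rank $d$ in $\mathcal H$ with $\sup_x\|(I-P)K_x(x,\cdot)\|_{\mathcal H}\le(VT)^{-2}$. Then Algorithm 1, run on the features $PK_x(x,\cdot)$, satisfies the bound of Theorem 1.*

*Proof.* The mean rewards are within $(VT)^{-2}$ of a model of the form (1). The reduction in Appendix A.1 allows this error. ∎

For the RBF kernel on a fixed bounded subset of $\mathbb R^m$, truncating the Taylor expansion gives $d=O(\log^m(2VT))$. The powers of $\ell$ in Theorem 1 do not depend on $m$.

## 5. Discussion and Related Work

***Cooperation with Known Similarity.*** Cesa-Bianchi et al. (2013) and Wu and Amini (2026) obtain the similarity of users from a given graph. Deshmukh et al. (2017) and Dubey and Pentland (2020) prove their main bounds for a given kernel, and use mean embeddings of context distributions when it is unavailable.

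***Learning Shared Structure.*** The closest work is that of Hu et al. (2021). For rank $r$, they bound the group regret between $\Omega(Vr\sqrt T+d\sqrt{rVT})$ and $\widetilde O(V\sqrt{drT}+d\sqrt{rVT})$. Yang et al. (2021, 2022) approach and then reach the lower rate on a fixed ellipsoid or ball, with conditions on the task parameters. Theorem 2 shows that this rate does not extend to arbitrary adaptive decision sets. Cella et al. (2022) assume stochastic contexts, and Duong et al. (2026) study tasks that arrive sequentially. Clustering of bandits typically assumes stochastic or smoothed contexts (Gentile et al., 2014; Li et al., 2025). Jin (2026) shows that adaptive decision sets also have a polynomial cost for one agent with finitely many actions.

***Techniques.*** The scales $z_v$ are incidental parameters in the sense of Neyman and Scott (1948). Our decision rule adapts inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) and its optimal-design form (Foster et al., 2021; Zhu et al., 2022). Projecting out a nuisance under the action distribution extends action centering (Greenewald et al., 2017; Krishnamurthy et al., 2018). Update (6) is a delayed form of Prod (Cesa-Bianchi et al., 2007), and choosing a prediction that cancels the weighted score goes back to Blackwell (1956). The dropout rule is a splitting of beliefs, as in Aumann and Maschler (1995).

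The new steps are the use of the short-memory estimate (4) to score directions under adaptive sampling, and the cubic information bound of Lemma 6.

## 6. Conclusion

We determined the minimax regret of cooperative linear contextual bandits with an unknown rank-one network kernel, up to logarithmic factors and beyond a polynomial horizon. With a known kernel, $d^2$ agents suffice for per-agent regret $\widetilde O(\sqrt T)$. Without it, about $d^4$ are necessary and sufficient. The upper bound uses the fact that each agent's parameter is a scalar, and we make no corresponding claim at higher rank. We do not know whether the rate can be attained in polynomial time, or what the regret is at short horizons.

## Appendix A. Regret Bound for Coop-OrthoIGW

We use three existing results.

**Fact 1** (Abbasi-Yadkori et al., 2011, Theorem 2). Suppose that actions and $\theta$ lie in the unit ball of $\mathbb R^d$ and that the noise is conditionally 1-sub-Gaussian. With probability at least $1-\alpha$, the ridge estimate satisfies $\|\tilde\theta_t-\theta\|_{A_t}\le1+\sqrt{d\log((1+t)/\alpha)}$ for all $t$.

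**Fact 2** (Abbasi-Yadkori et al., 2011, Lemma 11). For actions in the unit ball, $\sum_{t\le T}\|x_t\|_{A_t^{-1}}^2\le2d\log(1+T)$.

**Fact 3** (Kiefer and Wolfowitz, 1960). For a linear space of functions on a finite set, of dimension at most $j$, there is a distribution $\nu$ (a G-optimal design) such that $\max f^2\le j\|f\|_\nu^2$ for every $f$ in the space.

Until the last step we consider one clique of $V$ agents.

### A.1 Reduction

Put $\zeta=(VT)^{-2}$, and allow the mean rewards to differ from (1) by at most $\zeta$. Passing to finite decision sets costs $O(1)$ regret per agent.

Let $b^\circ\in\mathcal B$ be within $\zeta$ of $b^*$. For large $c_0$, clipping changes a conditional mean by at most $\zeta$. The clipped reward therefore has mean within $3\zeta$ of $z_v\langle b^\circ,x\rangle\in[-1,1]$. We can make the mean exactly this value by overwriting the reward with $\sqrt\Lambda$ or $-\sqrt\Lambda$ with probability at most $3\zeta$, independently across agents.

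The original and modified runs can be coupled to agree with probability at least $1-3\zeta VT$. Their expected group regrets thus differ by $O(1)$. Division by $\sqrt\Lambda$ only rescales the $z_v$.

At the cost of a factor $\sqrt\Lambda$ in the regret, we may therefore assume that $b^*\in\mathcal B$, that $|y_{v,t}|\le1$, and that $y_{v,t}$ has conditional mean $z_v\langle b^*,x_{v,t}\rangle$. We write $\mathbb E_t$ for expectation given the past and the decision sets of round $t$.

### A.2 Proof of Lemma 1

On $\mathcal D$, the function $\langle\hat\theta^{(1)},\cdot\rangle$ lies in the span of $1$ and $\phi$. This gives the first part of (2).

We have $\mu(x^+)\ge1/2$, $\mu(x^-)\ge p/4$ and $\omega\phi\le p$. Hence
$$\mathbb E_\mu\phi\le p/2,\qquad\operatorname{Var}_\mu\phi\ge\mu(x^+)\mu(x^-)\ge p/8.$$
It follows that $|\operatorname{Cov}_\mu(f,\phi)|\le p\max|f|$, and so $\max|\Pi f|\le(1+1+8)\max|f|$. This proves (2).

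For (3), let $f=\langle\theta,\cdot\rangle$, $\hat f=\langle\hat\theta^{(2)},\cdot\rangle$ and $r=\Pi f$. Write $f=a_0-a\phi+r$ with scalars $a_0,a$. Put
$$e_1=\|r\|_\mu=\sqrt{\theta^\top Q\theta},\qquad e_2=\|f-\hat f\|_\mu,\qquad J_1=4(e_1+e_2),\qquad J_2=\sqrt{8d}\,e_1.$$
The function $F=f-\hat f-r$ satisfies $a-\hat a=F(x^+)-F(x^-)$ and $\|F\|_\mu\le e_1+e_2$. The lower bounds on $\mu(x^\pm)$ give
$$|a-\hat a|\le(\sqrt2+2/\sqrt p)(e_1+e_2)\le J_1/\sqrt p.$$

Fix $x\in\mathcal D$ and let $u=\sqrt{\phi(x)/p}$. Since $r$ is affine, Fact 3 yields
$$\omega(x)r(x)^2\le(d+1)\,\mathbb E_\nu[\omega r^2]\le8de_1^2.$$
As $1/\omega(x)=1+u^2$, we get $r(x)\le J_2(1+u)$. From $\hat a=\epsilon/p-\epsilon$ and $0\le\phi\le1$ we also get
$$a\,\mathbb E_\mu\phi\le\frac{\epsilon+J_1}2,\qquad -a\phi(x)\le-\epsilon u^2+\epsilon+J_1u.$$
Add these three bounds, and use $\mathbb E_\mu r=0$. With $J=J_1+J_2$,
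$$f(x)-\mathbb E_\mu f\le\frac{3\epsilon}2+J(1+u)-\epsilon u^2\le\frac{3\epsilon}2+J+\frac{J^2}{4\epsilon}\le2\epsilon+\frac{3J^2}{4\epsilon}.$$
Finally, $J\le7\sqrt d\,e_1+4e_2$, so $J^2\le65(de_1^2+e_2^2)$. ∎

### A.3 The Short-Memory Estimate

Fix an agent and evaluate all quantities at $b=b^*$. Since $\Pi$ is an orthogonal projection in $L^2(\mu)$,
$$\mathbb E_t\big[\langle b^*,q_t\rangle y_t\big]=zn_t,\qquad\mathbb E_t\big[\langle b^*,q_t\rangle^2y_t^2\big]\le n_t. \tag{7}$$
In a regular round, $|\langle b^*,x\rangle|\le\delta\sqrt{N_t}$ on the decision set. Using (2), $W_t\ge h^2N_t$ and $\delta\le h/20$, we obtain
$$|\langle b^*,q_t\rangle|\le\tfrac12\sqrt{W_t},\qquad a_t:=n_t/W_t\le\tfrac14. \tag{8}$$
Both displays hold trivially in forced rounds.

Let $\xi_t=\langle b^*,q_t\rangle y_t-zn_t$. Decompose $U_t=S_t+Z_t$, where $S_1=Z_1=0$ and
$$S_{t+1}=(1-a_t)S_t+a_tzW_t,\qquad Z_{t+1}=(1-a_t)Z_t+\xi_t.$$
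Since $W_t$ is nondecreasing, induction shows that $S_t/W_t$ lies between $0$ and $z$.

Let $\sigma$ be the first round in which some agent violates one of
$$\|\tilde\theta_t-\theta\|_{A_t}^2\le d\Lambda,\qquad N_t(\bar z_t-z)^2\le\Lambda,\qquad|Z_t|\le\Lambda\sqrt{W_t}. \tag{9}$$
Set $\sigma=T+1$ if there is no such round. The event $\{t<\sigma\}$ is determined before round $t$, and $\sigma\ge2$.

**Lemma 2.** $\Pr(\sigma\le T)\le1/(VT)$.

*Proof.* Fact 1, in dimensions $d$ and $1$, controls the first two conditions. For the third, (7) and (8) show that $\xi_t/\sqrt{W_t}$ is conditionally centered, is bounded by one, and has conditional variance at most $a_t$. Hence $\mathbb E_t\exp(\pm\xi_t/\sqrt{W_t})\le e^{a_t}$.

Put $H_t=\cosh(Z_t/\sqrt{W_t})$. We use $W_{t+1}\ge W_t$, then convexity of $\log\cosh$, then the weighted AM–GM inequality:
$$\mathbb E_tH_{t+1}\le e^{a_t}\cosh\frac{(1-a_t)Z_t}{\sqrt{W_t}}\le e^{a_t}H_t^{1-a_t}\le H_t+e.$$
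Thus $\mathbb EH_t\le1+eT$. The third condition fails in a given round with probability at most $2e^{-\Lambda}(1+eT)$. A union bound finishes the proof for large $c_0$. ∎

**Lemma 3 (Bias and Variance).** *For $t<\sigma$, we have $\psi^{(1)}_t(b^*)=\hat z_tb^*$ and $\psi^{(2)}_t(b^*)=\bar z_tb^*$. Moreover, with $E=\sum_{t<\sigma}z^2n_t$,*
$$\mathbb E\sum_{t<\sigma}z\hat z_tn_t\ge\tfrac14\mathbb E[E]-12h\Lambda^2,\qquad\sum_{t<\sigma}\hat z_t^2n_t\le3E+\frac{2\Lambda^3}h.$$

*Proof.* Let $t<\sigma$. If $b^*$ became settled at a round $s\le t$, then (9) gives $z^2N_s\ge4\Lambda$. Therefore
$$|\hat z_t-z|\le\sqrt{\Lambda/N_t}\le|z|/2. \tag{10}$$
If $b^*$ is not settled, then (9) gives
$$z^2N_t\le16\Lambda,\qquad\max\{|\hat z_t|,|\hat z_t-z|\}\le|z|+\Lambda/\sqrt{W_t}. \tag{11}$$
In both cases $\sqrt{N_t}\,|\hat z_t-z|\le2\Lambda/h$, and the same holds for $\bar z_t$. Since $\|b^*\|_{A_t}^2\le N_t$, both $\hat z_tb^*$ and $\bar z_tb^*$ are within $\beta$ of $\tilde\theta_t$ in the $A_t$-norm. This proves the first claim.

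Let $t_0$ be the last round before $\sigma$ at which $b^*$ is not settled. It exists because $\bar z_1=0$. Recursion (4) telescopes to
$$\sum_{t\le t_0}\hat z_tn_t=\sum_{t\le t_0}\langle b^*,q_t\rangle y_t-U_{t_0+1}.$$
The event $\{t\le t_0\}$ is determined before round $t$. By (7),
$$\mathbb E\sum_{t\le t_0}z\hat z_tn_t=\mathbb E\sum_{t\le t_0}z^2n_t-\mathbb E[zU_{t_0+1}].$$

Put $P=16h\Lambda+E$. By (11), $z^2W_{t_0}\le hP$. By (8) and (9), $|U_{t_0+1}|\le|z|W_{t_0}+2\Lambda\sqrt{W_{t_0}}$. As $h\le1/8$,
$$|zU_{t_0+1}|\le hP+2\Lambda\sqrt{hP}\le\frac P4+8h\Lambda^2\le\frac E4+12h\Lambda^2.$$
For $t_0<t<\sigma$, (10) gives $z\hat z_t\ge z^2/2$. The first inequality follows.

For the second, (10) and (11) give $\hat z_t^2n_t\le3z^2n_t+2\Lambda^2a_t$. Also $W_{t+1}\ge(1+ha_t)W_t$ and $W_1=h^2$. Since $n_t\le1$, we have $W_{T+1}\le2hT$. Hence $h\sum_ta_t\le2\log(2T/h)\le\Lambda$. ∎

### A.4 Aggregation under Delay

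**Lemma 4.** *Fix $i\in\{1,2\}$. Let $m_{v,t}=\mathbb E_t[g^{(i)}_{v,t}(b^*)]$ and $s_{v,t}=\mathbb E_t[g^{(i)}_{v,t}(b^*)^2]$. Then*
$$\mathbb E\sum_{v}\sum_{t<\sigma}m_{v,t}\le\frac{d\Lambda}{\eta_i}+\eta_i\,\mathbb E\sum_{v}\sum_{t<\sigma}\big(2|m_{v,t}|+4s_{v,t}\big).$$

*Proof.* Omit $i$. Put $G_t(b)=\sum_vg_{v,t}(b)$ and $\rho_t(b)=w_{t-\gamma}(b)/w_t(b)$. We claim that for all $t<\sigma$ and all $b$,
$$|G_t(b)|\le\frac1{4\gamma},\qquad|\rho_t(b)-1|\le\eta,\qquad w_{t+1}(b)>0.$$

Assume the claim for earlier rounds, so that $w_{t-\gamma}$ is a probability vector. In a regular round, the linear functions given by $\theta_v$ and by every $\psi_{v,t}(b)$ are within $\beta\delta=\tau$ of $\langle\tilde\theta_{v,t},\cdot\rangle$ on the decision set. They are therefore within $2\tau$ of $\langle\hat\theta_{v,t},\cdot\rangle$.

For $i=1$, (2) now gives $|g_{v,t}(b)|\le20\tau$. For $i=2$, we have $|y_{v,t}-\langle\hat\theta_{v,t},x_{v,t}\rangle|\le3$, so $|g_{v,t}(b)|\le6\tau$. This proves the bound on $G_t$.

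Each earlier ratio $w_{s+1}/w_s=1+\eta\rho_sG_s$ is within $\eta/(2\gamma)$ of one. Multiplying $\gamma$ such ratios gives $e^{-\eta/2}\le\rho_t\le(1-\eta/2)^{-1}$, and hence $|\rho_t-1|\le\eta$. Then $|\eta\rho_tG_t|\le1/2$, so $w_{t+1}>0$. The claim follows.

In particular $w_\sigma(b^*)\le1$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, evaluating at $b^*$ gives
$$d\Lambda\ge\log\frac{w_\sigma(b^*)}{w_1(b^*)}\ge\sum_{t<\sigma}\big(\eta\rho_tG_t-4\eta^2G_t^2\big).$$
The ratio $\rho_t$ is determined before round $t$, so
$$\mathbb E_t[\rho_tG_t]\ge\sum_v(m_{v,t}-\eta|m_{v,t}|).$$
The actions are drawn independently and each score is affine in its own reward, so the agents' scores are conditionally uncorrelated. As $|\sum_vm_{v,t}|\le1/4$,
$$\mathbb E_tG_t^2\le\sum_vs_{v,t}+\Big(\sum_vm_{v,t}\Big)^2\le\sum_v\Big(s_{v,t}+\frac{|m_{v,t}|}4\Big).$$
Taking expectations completes the proof. ∎

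Define the two total errors by summing over all regular pairs $(v,t)$ with $t<\sigma$:
$$\mathcal E_1=\mathbb E\sum\theta_v^\top Q_{v,t}\theta_v,\qquad\mathcal E_2=\mathbb E\sum\big\|\langle\theta_v-\hat\theta^{(2)}_{v,t},\cdot\rangle\big\|^2_{\mu_{v,t}}.$$

**Lemma 5 (Prediction Errors).** *We have $\mathcal E_1\le136\Lambda^3(Vh+d/h^2)$ and $\mathcal E_2\le1200d\Lambda+3V\Lambda^2$.*

*Proof.* For $i=1$, Lemma 3 and (7) give $m=z\hat zn$ and $s\le\hat z^2n$. Thus $2|m|+4s\le z^2n+5\hat z^2n$. Since $\theta^\top Q\theta=z^2n$, Lemmas 3 and 4 yield
$$\frac{\mathcal E_1}4-12Vh\Lambda^2\le\frac{2d\Lambda}{h^2}+\frac{h^2}2\Big(16\mathcal E_1+\frac{10V\Lambda^3}h\Big).$$
As $8h^2\le1/8$, the first bound follows.

For $i=2$, put $F=\langle\theta-\hat\theta^{(2)},\cdot\rangle$ and $F'=(\bar z-z)\langle b^*,\cdot\rangle$. In a regular round, $m=\mathbb E_\mu[(F+F')F]$ and $s\le9\|F+F'\|_\mu^2$. Hence
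$$m\ge\tfrac12\|F\|_\mu^2-\tfrac12\|F'\|_\mu^2,\qquad2|m|+4s\le75\big(\|F\|_\mu^2+\|F'\|_\mu^2\big).$$
Lemma 4 gives $\mathcal E_2\le1200d\Lambda+3\,\mathbb E\sum\|F'\|_\mu^2$. For each agent, (9) and Fact 2 in dimension one give
$$\sum_{t<\sigma}(\bar z_t-z)^2\langle b^*,x_t\rangle^2\le\Lambda\sum_{t\le T}\frac{\langle b^*,x_t\rangle^2}{N_t}\le\Lambda^2.$$
This proves the second bound. ∎

### A.5 Proof of Theorem 1

In each of the cases $V\le d$, $d<V\le d^4$ and $V>d^4$, the choice of $h$ gives $d(Vh+d/h^2)\le65\Gamma$. By Lemmas 1 and 5, the regular rounds before $\sigma$ contribute expected group regret at most
$$2\epsilon VT+\frac{50}\epsilon(d\mathcal E_1+\mathcal E_2)\le C\sqrt{\Lambda^3VT\,\Gamma}.$$

By Fact 2, each agent has at most $d\Lambda/\delta^2\le C\Lambda^3\gamma^2d^3V^2$ forced rounds with more than one available action. Each costs at most two. By Lemma 2, the rounds from $\sigma$ onward cost at most two in expectation.

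After undoing the reduction, a clique of $V_j$ agents has expected group regret at most
$$C\ell^2\sqrt T\big(V_j+d^{2/3}V_j^{5/6}+dV_j^{1/2}\big)+C\ell^4\gamma^2d^3V_j^3.$$
Concavity gives $\sum_jV_j^{5/6}\le k^{1/6}V^{5/6}$ and $\sum_jV_j^{1/2}\le\sqrt{kV}$. Also $\sum_jV_j^3\le VV_{\max}^2$. Summing over cliques and dividing by $V$ proves the theorem. ∎

## Appendix B. Proof of the Lower Bound

We use one further existing result.

**Fact 4** (Marton, 1986). Any distribution $P$ on $\{-1,1\}^d$ can be coupled with the uniform distribution $P_0$ so that the expected Hamming distance is at most $\sqrt{d\,\mathrm{KL}(P\|P_0)/2}$.

Throughout, the $z_v$ are independent uniform signs. Playing $x\ne0$ gives a reward in $\{-1,1\}$ with mean $z_v\langle b^*,x\rangle$, and playing $0$ gives reward $0$. It suffices to bound the regret averaged over the parameters.

### B.1 The First Term

Take $b^*=(1/(4\sqrt T),0,\dots,0)$, and offer the actions $\pm(1,0,\dots,0)$. The only evidence about $z_v$ consists of at most $T$ independent signs with mean $z_v/(4\sqrt T)$.

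For either value of $z_v$, their law has divergence at most $1/16$ from that of fair coins. By Pinsker's inequality, the two laws are within $1/2$ in total variation. Each action is therefore wrong with probability at least $1/4$, and the per-agent regret is at least $\sqrt T/8$.

This proves Theorem 2 when $d<100$ or $V>d^4$. From now on, assume $d\ge100$ and $V\le d^4$.

### B.2 The Adversary

Set
$$\kappa=2^{-9}\max\{d/V,(d/V)^{1/3}\},\qquad\Delta=\sqrt{\kappa/T},\qquad\lambda=\frac1{8T}.$$
Draw $b^*$ uniformly from $\{-\Delta,\Delta\}^d$, independently of the signs. Since $T\ge d^2$, we have $\|b^*\|^2\le2^{-9}$. Let $\mathcal F_t$ be the history of all agents before round $t$, including all dropouts.

**Decision Sets.** Every agent starts *active*. An agent that has dropped out receives $\{0\}$ in all later rounds. All active agents receive
$$\mathcal D_t=\Big\{x\in\{\pm d^{-1/2}\}^d:\ \mathbb E\big[\langle b^*,x\rangle^6\mid\mathcal F_t\big]\le30\Delta^6\Big\}.$$
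For fixed $b^*$ and a uniform point $x$ of the cube, the sixth moment of $\langle b^*,x\rangle$ is at most $15\Delta^6$. By Markov's inequality, $\mathcal D_t$ contains at least half of the cube. It is also symmetric under negation. Whatever the learner plays, $s_{v,t}=\langle b^*,x_{v,t}\rangle$ satisfies
$$\mathbb E s_{v,t}^6\le30\Delta^6. \tag{12}$$

**Dropout.** For each active agent, the adversary maintains a number $m_{v,t}\in(-1,1)$, starting from zero. Omitting indices, after the reward $y$ it computes
$$m'=\frac{m+sy}{1+msy},\qquad m^{\rm out}=\max\{-1,\min\{1,m'/\lambda\}\},\qquad m''=\frac{\operatorname{sign}(m')\,(|m'|-\lambda)_+}{1-\lambda}.$$
These satisfy $m'=\lambda m^{\rm out}+(1-\lambda)m''$ and $|m'|,|m''|<1$. Independently across agents, the adversary removes the agent with probability
$$\frac{\lambda(1+z\,m^{\rm out})}{1+zm'}\in[0,1].$$
If the agent remains, it sets $m_{v,t+1}=m''$.

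We claim that, given $(b^*,\mathcal F_t)$, the signs are independent and an active agent's sign has mean $m_{v,t}$. This follows by induction, because all likelihoods factor over agents. Bayes' rule gives mean $m'$ after the reward. At that point, the conditional probability of having sign $z$ and remaining is
$$\frac{1+zm'}2-\frac{\lambda(1+z\,m^{\rm out})}2=(1-\lambda)\frac{1+zm''}2,$$
so the mean given survival is $m''$.

Consequently, given $b^*$ and the history so far:

- the rewards of active agents are independent signs with means $m_{v,t}s_{v,t}$;
- active agents drop out independently with probability exactly $\lambda$.

The posterior of $b^*$ is thus proportional to the product of $1+m_{v,t}s_{v,t}y_{v,t}$ over past active rounds, with $m_{v,t}$ and $s_{v,t}$ regarded as functions of $b^*$. This formula does not involve the learner's policy. The adversary is therefore the same for all learners, and we may assume that the learner is deterministic.

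### B.3 Information about the Shared Direction

Let $M_{v,t}=m_{v,t}$ if agent $v$ is active in round $t$, and $M_{v,t}=0$ otherwise. Put
$$X_v=\sum_{t\le T}\mathbb E[M_{v,t}^2s_{v,t}^2].$$
Compare the law of the history given $b^*$ with the law in which active rewards are fair coins and dropouts have probability $\lambda$. A sign with mean $u$ has divergence at most $u^2$ from a fair coin. The chain rule therefore bounds the mutual information:
$$I:=I(b^*;\mathcal F_{T+1})\le\sum_vX_v. \tag{13}$$

**Lemma 6 (Cubic Information Bound).** *For every agent, $X_v\le4\kappa$ and $X_v\le\max\{2^{21}\kappa^3,\,15\kappa^2/T\}$.*

*Proof.* Omit $v$. By (12), $\mathbb Es_t^2\le4\Delta^2$ and $\mathbb Es_t^4\le10\Delta^4$. The first bound follows from $|M_t|\le1$.

For an active agent, the increment
$$m'-m=\frac{sy(1-m^2)}{1+msy}$$
has absolute value at most $2|s|$, and has mean zero given $(b^*,\mathcal F_t)$. Expanding the fourth power gives
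$$\mathbb E[m'^4\mid b^*,\mathcal F_t]\le m^4+32m^2s^2+48s^4.$$

Let $u=(|m'|-\lambda)_+=(1-\lambda)|m''|$. Then $m'^4\ge u^4+4\lambda u^3$. The agent remains with conditional probability $1-\lambda$, so
$$(1-\lambda)^3\,\mathbb EM_{t+1}^4+4\lambda(1-\lambda)^2\,\mathbb E|M_{t+1}|^3\le\mathbb EM_t^4+32\,\mathbb E[M_t^2s_t^2]+480\Delta^4.$$
Multiply by $(1-\lambda)^{3(t-1)}$ and sum over $t\le T$. The fourth moments telescope, $M_1=0$, and $(1-\lambda)^{3T}\ge1/2$. Hence
$$Y:=\sum_{t\le T}\mathbb E|M_t|^3\le4T\big(32X+480T\Delta^4\big).$$

If $X\le15T\Delta^4=15\kappa^2/T$, we are done. Otherwise $Y\le256TX$, and Hölder's inequality with (12) gives
$$X^3\le Y^2\sum_t\mathbb Es_t^6\le(256TX)^2\cdot30T\Delta^6.$$
Thus $X\le2^{21}\kappa^3$. ∎

If $V\le d$, the first bound of the lemma gives $I\le d/128$. If $V>d$, then $2^{21}V\kappa^3=d/64$. In that case $15V\kappa^2/T\le d/64$ as well, because $(V/d)^{1/3}\le d\le T$. So in all cases
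$$I\le d/64. \tag{14}$$

### B.4 Proof of Theorem 2

By symmetry of $\mathcal D_t$, every active agent has the same optimal mean reward,
$$\mathrm{opt}_t=\max_{x\in\mathcal D_t}\langle b^*,x\rangle=\frac\Delta{\sqrt d}\Big(d-2\operatorname{dist}\big(b^*/\Delta,\sqrt d\,\mathcal D_t\big)\Big),$$
where $\operatorname{dist}$ is Hamming distance.

Given $\mathcal F_t$, apply Fact 4 to two distributions. The first is the posterior of $b^*/\Delta$, whose divergence from uniform has expectation at most $I$. The second is the uniform distribution on $\sqrt d\,\mathcal D_t$, whose divergence is at most $\log2$. The triangle inequality and Jensen's inequality give
$$\mathbb E\,\mathrm{opt}_t\ge\Delta\big(\sqrt d-\sqrt{2I}-\sqrt{2\log2}\big).$$

An agent is inactive with probability at most $\lambda T=1/8$, and $\mathrm{opt}_t\le\Delta\sqrt d$. By (12), its expected reward is at most $30^{1/6}\Delta$. Using (14) and $d\ge100$, its expected regret in each round is at least
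$$\Delta\left(\Big(\frac78-\frac1{\sqrt{32}}\Big)\sqrt d-\sqrt{2\log2}-30^{1/6}\right)\ge\frac{\Delta\sqrt d}3.$$
Summing over rounds,
$$\mathbb E\widehat{\mathcal R}(T)\ge\tfrac13\sqrt{\kappa dT}\ge c\sqrt T\max\big\{dV^{-1/2},\,d^{2/3}V^{-1/6}\big\}.$$
Since $V\le d^4$, the maximum is at least one. This proves the theorem. ∎

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Abe, N. and Long, P. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- Aumann, R. and Maschler, M. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- Blackwell, D. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- Cella, L., Lounici, K., Pacreau, G., and Pontil, M. Multi-task representation learning with stochastic linear bandits. arXiv:2202.10066, 2022.
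- Cesa-Bianchi, N., Gentile, C., and Zappella, G. A gang of bandits. *NeurIPS*, 2013.
- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- Deshmukh, A., Dogan, U., and Scott, C. Multi-task learning for contextual bandits. *NeurIPS*, 2017.
- Dubey, A. and Pentland, A. Kernel methods for cooperative multi-agent contextual bandits. *ICML*, 2020.
- Duong, T., Wang, Z., and Zhang, C. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.
- Foster, D., Kakade, S., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- Foster, D. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- Gentile, C., Li, S., and Zappella, G. Online clustering of bandits. *ICML*, 2014.
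- Greenewald, K., Tewari, A., Murphy, S., and Klasnja, P. Action centered contextual bandits. *NeurIPS*, 2017.
- Hu, J., Chen, X., Jin, C., Li, L., and Wang, L. Near-optimal representation learning for linear bandits and linear RL. *ICML*, 2021.
- Jin, T. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- Krishnamurthy, A., Wu, Z. S., and Syrgkanis, V. Semiparametric contextual bandits. *ICML*, 2018.
- Li, Z., Liu, M., Dai, X., and Lui, J. C. S. Demystifying online clustering of bandits. arXiv:2501.00891, 2025.
- Marton, K. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.
- Neyman, J. and Scott, E. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.
- Wu, S. and Amini, A. Laplacian kernelized bandit. arXiv:2601.00461, 2026.
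- Yang, J., Hu, W., Lee, J. D., and Du, S. S. Impact of representation learning in linear bandits. *ICLR*, 2021.
- Yang, J., Lei, Q., Lee, J. D., and Du, S. S. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.
- Zhu, Y., Foster, D., Langford, J., and Mineiro, P. Contextual bandits with large action spaces: Made practical. *ICML*, 2022.
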